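# On Random Guessing in Discriminative Feature Feedback: A Short Proof of an Optimal Mistake Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In Discriminative Feature Feedback (DFF) (Dasgupta et al., 2018), an online learner that errs receives the correct label and a feature that accounts for the error. Iverson et al. (2026) constructed a three-label teacher class on which deterministic learners have no finite mistake bound, even in the realizable setting. They showed that against an oblivious adversary, a randomized learner for this class makes only $k+O(\sqrt{k\log k}+\log T)$ expected mistakes in $T$ rounds with $k$ exceptions. We give a short, self-contained proof of this theorem. The idea is to make random guessing one of the weighted experts, and to take the weight of every new hypothesis from that expert. No exploration schedule, cut-off time or tail estimate is needed. The proof also removes both logarithms: it gives $k+7\sqrt{k+3}+15$ for all $k$ and $T$, so the regret has the optimal order.

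**Keywords:** Discriminative Feature Feedback, mistake bounds, randomization, multiplicative weights

## 1. Introduction

Discriminative Feature Feedback (Dasgupta et al., 2018) models learning from a teacher who explains corrections. The learner supports each prediction by pointing to an earlier example with the predicted label. When the prediction is wrong, the teacher names a feature that tells the two examples apart. A learner that calls a moth a butterfly, for instance, might be told to compare their antennae.

Iverson et al. (2026) showed that randomization can help without bound in this protocol. In their teacher class $\mathcal T_3$, one of the three possible predictions is correct, one is an uninformative mistake, and one is a mistake whose explanation reveals the whole labeling function. A deterministic learner can always be steered into the uninformative mistake. Their main theorem (Theorem 9 there) states that a randomized learner nevertheless has vanishing regret against an oblivious adversary who may give false feedback in $k$ rounds.

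Their learner runs Weighted Majority on the functions revealed so far, alongside a separate exploration process that decays with time and is eventually switched off. The analysis tracks the weight that new experts bring in. It also bounds the tail of the time at which the true function is revealed, sums that tail, and accounts for the event that exploration stops too early.

In this work, we merge the two processes. Our learner starts with a single expert, the *guesser*, which predicts uniformly at random. A revealed function can join only by taking half of the guesser's weight. Our technical contributions are:

- A proof of the theorem whose randomized part consists of three short estimates.
- A stronger conclusion from the same proof: regret $O(\sqrt{k+1})$, for an algorithm that does not know the horizon.

### Related work

DFF was introduced by Dasgupta et al. (2018). Exceptions were studied by Dasgupta and Sabato (2020) and Sabato (2023), and general teacher classes by Bar Oz et al. (2026). The closest work is Iverson et al. (2026), which contains the only earlier proof of the theorem that we know of. The class $\mathcal T_3$ and the deterministic lower bound are theirs. So is the plan of finding candidates by random guessing and combining them by multiplicative weights.

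Our tools come from prediction with expert advice. Comparing the total weight with the weight of one expert is the method of Littlestone and Warmuth (1994) and Freund and Schapire (1997). Passing weight between experts appears in Herbster and Warmuth (1998). Gofer et al. (2013) study experts that branch into new ones, and Mourtada and Maillard (2017) study growing sets of experts in general. Freezing an expert whose share of the weight falls below a threshold is a device of Allenberg et al. (2006), developed by Lykouris et al. (2018).

What we add is a way to combine these tools in DFF. The guesser loses only $2/3$ per round, while the target bound allows a loss of $1$ per exception. The difference pays for all the weight that the guesser gives to false candidates before it finds the true one.

## 2. Preliminaries

We use the definitions of Iverson et al. (2026), specialized to $\mathcal T_3$. The domain is $\mathbb N=\{1,2,\dots\}$ and the label set is $\mathcal Y=\{0,1,2\}$. Sums of labels are taken modulo $3$. The learner is given the *history* $H_3=\{(1,1),(2,2),(3,0)\}$. Round $t$ proceeds as follows:

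- The learner receives an example $x_t$.
- It predicts a label $\hat y_t$ and cites an example $\hat x_t$ that had this label in the history or in an earlier round.
- If $\hat y_t$ differs from the label $y_t$, it has made a *mistake*, and it receives $y_t$ and a feature $\phi_t:\mathbb N\to\{0,1\}$.

In either case, the learner knows $y_t$ when the round ends. Let $M_T$ be its number of mistakes in the first $T$ rounds.

The class $\mathcal T_3$ has one *teacher* for each function $f:\mathbb N\to\mathcal Y$. This teacher uses the label $f(x_t)$, and answers a mistake with the feature $\psi_f(x_t,\hat x_t)$, where

$$
\psi_f(x,\hat x)=\begin{cases}\mathbf 1_x & \text{if } f(x)=f(\hat x)+1,\\ \phi_{f,x,\hat x} & \text{if } f(\hat x)=f(x)+1.\end{cases}
$$

Here $\mathbf 1_x$ is the indicator of $\{x\}$, and $\phi_{f,x,\hat x}$ is the indicator of the set of integers

$$
\{x\}\cup\{\,3(\max(x,\hat x)+n)+f(n) : n\in\mathbb N\,\}.
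$$

Every value of $f$ can be read off this set. We therefore say that round $t$ *reveals* $f$ if $\phi_t=\phi_{f,x_t,\hat x_t}$.

In the *$k$-non-realizable* setting, an *oblivious adversary* commits before the run to the example, label and feature feedback function of every round. It also commits to a true function $f^*$ consistent with $H_3$, and to a set $B$ of at most $k$ *exception rounds*. Outside $B$, labels and features are those of the teacher of $f^*$. In $B$ they are arbitrary. The *realizable* setting is the case $k=0$, and the *regret* is $\mathbb E[M_T]-k$.

Our randomized learner always cites the example in $H_3$ with label $\hat y_t$, so that $f^*(\hat x_t)=\hat y_t$. Its analysis uses only the following consequence of the definitions:

$$
\text{If } t\notin B, \text{ then } y_t=f^*(x_t), \text{ and predicting } y_t+1 \text{ reveals } f^*. \tag{1}
$$

## 3. Main Results

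**Theorem 1** *The pair $(\mathcal T_3,H_3)$ has the following properties.*

- *Every deterministic learner can be made to err in all rounds, even in the realizable setting.*
- *For every $k\ge 0$ there is a randomized learner such that, for every oblivious adversary in the $k$-non-realizable setting and every $T$,*
$$\mathbb E[M_T]\le k+7\sqrt{k+3}+15.$$

Theorem 9 of Iverson et al. (2026) has the weaker bound $k+O(\sqrt{k\log k}+\log T)$ in the second part, so it follows from Theorem 1. Their Observation 7 states that on any non-trivial teacher class, every learner makes $k+\Omega(\sqrt k)$ expected mistakes in the worst case. Hence the optimal regret for $(\mathcal T_3,H_3)$ against oblivious adversaries is $\Theta(\sqrt k)$.

We prove the first part of Theorem 1 in Section 4 and the second in Section 5. Neither proof relies on an outside result. Table 1 compares the two proofs of the upper bound.

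| | Iverson et al. (2026) | This work |
|---|---|---|
| Regret | $O(\sqrt{k\log k}+\log T)$ | $7\sqrt{k+3}+15$ |
| Learner is given | $k$ and $T$ | $k$ |
| Parameters | learning rate, exploration schedule, cut-off | one constant $\gamma$ |
| Analysis | their Lemmas 10–13, 16, 17 and Corollary 18 | Lemma 3 below |

Table 1: Upper bounds for $(\mathcal T_3,H_3)$ against an oblivious adversary.

## 4. Deterministic Learners for $\mathcal T_3$ in the realizable setting

The argument in this section is due to Iverson et al. (2026, Lemma 5). We include it for completeness.

**Lemma 2** *For every deterministic learner there is a realizable sequence on which it errs in all rounds.*

**Proof** Simulate the learner on $x_t=t+3$, always answering with $y_t=\hat y_t+1$ and $\phi_t=\mathbf 1_{x_t}$. Let $f$ agree with $H_3$ and satisfy $f(x_t)=y_t$ for all $t$. Each cited pair $(\hat x_t,\hat y_t)$ comes from $H_3$ or from an earlier round, so $f(\hat x_t)=\hat y_t$. Thus $f(x_t)=f(\hat x_t)+1$, which gives $\psi_f(x_t,\hat x_t)=\mathbf 1_{x_t}$. The teacher of $f$ therefore produces exactly this run. ■

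## 5. Randomized Learners for $\mathcal T_3$ in the $k$-non-realizable setting

Algorithm 1 keeps a pool of weighted experts. One of them is the guesser, which predicts a uniformly random label. Every other expert is a function $f$, which predicts $f(x_t)$. The same function may appear more than once. The *loss* $\ell_t(h)$ of an expert $h$ is its probability of erring in round $t$. This is $2/3$ for the guesser and $\mathbf 1\{f(x_t)\ne y_t\}$ for a function $f$.

---

**Algorithm 1** Multiplicative weights with a guesser that splits

**Input:** $\gamma\in(0,1)$. The pool starts with only the guesser, with weight $1$. In each round $t$:

1. Let $p_t$ be the guesser's fraction of the total weight. If $p_t<\gamma$, the guesser is *frozen* for this round. All experts that are not frozen are *active*.
2. Draw an active expert with probability proportional to its weight, and use its prediction.
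3. Multiply the weight of each active expert $h$ by $e^{-3\gamma\ell_t(h)}$.
4. If the guesser was drawn and a function $f$ was revealed, then with probability $\gamma/p_t$ *split*: add $f$ as a new expert and move half of the guesser's weight to it.

---

**Lemma 3** *For every $\gamma\in(0,1)$, every oblivious adversary in the $k$-non-realizable setting and every $T$, Algorithm 1 satisfies*

$$
\mathbb E[M_T]\le\frac{1+3\gamma}{1-\gamma}\left(k+\frac3\gamma\right).
$$

**Proof** Write $\mathbb E_t$ for expectation conditioned on the rounds before $t$. Probabilities of events in round $t$ are conditioned in the same way.

At the start of round $t$, let $Z_t$ be the total weight. Let $u_t$ be the weight of the oldest copy of $f^*$ in the pool, or the weight of the guesser if there is no copy. Then $u_1=Z_1=1$ and $0<u_t\le Z_t$.

Call $t$ a *search round* if, at its start, the guesser is active and $f^*$ is not in the pool. Let $G$ be the number of search rounds in $\{1,\dots,T\}\setminus B$.

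*Step 1: few search rounds lie outside $B$.* By (1), each such round adds $f^*$ to the pool with probability at least $p_t\cdot\frac13\cdot\frac{\gamma}{p_t}=\frac\gamma3$. At most one search round adds $f^*$. Hence

$$
\frac\gamma3\,\mathbb E[G]\le 1. \tag{2}
$$

*Step 2: $u_t$ falls slowly.* There are three kinds of rounds.

- If $f^*$ is in the pool, then $\ln(u_t/u_{t+1})=3\gamma\ell_t(f^*)$. This is at most $3\gamma$, and it is zero outside $B$ by (1).
- If $f^*$ is not in the pool and the guesser is frozen, then $u_{t+1}=u_t$.
- In a search round, $u_t$ is multiplied by $e^{-2\gamma}$. A split then halves it, whether or not the new expert is $f^*$. A split has probability at most $p_t\cdot\gamma/p_t=\gamma$, so $\mathbb E_t[\ln(u_t/u_{t+1})]\le2\gamma+\gamma\ln2\le3\gamma$.

Only exception rounds and search rounds contribute, and together they number at most $k+G$. Summing over $t$ and using (2) gives

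$$
\mathbb E\left[\ln\frac1{u_{T+1}}\right]\le3\gamma\left(k+\frac3\gamma\right). \tag{3}
$$

*Step 3: mistakes make $Z_t$ fall.* Let $\varepsilon_t$ be the probability of a mistake in round $t$. It equals the weighted average loss of the active experts, whose total weight is at least $(1-\gamma)Z_t$. Since $e^a\ge1+a$, an active expert with loss $\ell\in[0,1]$ loses a fraction

$$
1-e^{-3\gamma\ell}\ge\frac{3\gamma\ell}{1+3\gamma\ell}\ge\frac{3\gamma\ell}{1+3\gamma}
$$

of its weight in line 3. A split does not change the total weight. With $c=3\gamma(1-\gamma)/(1+3\gamma)$, we obtain $Z_{t+1}\le(1-c\,\varepsilon_t)Z_t\le e^{-c\,\varepsilon_t}Z_t$. Therefore,

$$
c\,\mathbb E[M_T]=\mathbb E\left[\sum_{t=1}^Tc\,\varepsilon_t\right]\le\mathbb E\left[\ln\frac1{Z_{T+1}}\right]\le\mathbb E\left[\ln\frac1{u_{T+1}}\right].
$$

Applying (3) and dividing by $c$ proves the lemma. ■

**Proof [of Theorem 1]** The first part is Lemma 2. For the second, put $s=\sqrt{k+3}$ and run Algorithm 1 with $\gamma=1/(s+1)$. Lemma 3 gives

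$$
\mathbb E[M_T]\le\frac{s+4}{s}\,(s^2+3s)=s^2+7s+12=k+7\sqrt{k+3}+15. \qquad ■
$$
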